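# A linear hardness of approximation bound for the minimum shift design problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximability of the minimum shift design problem (MSD), in which workforce requirements are to be met with few distinct shifts. Di Gaspero et al. proved a logarithmic hardness of approximation bound. We show that, when the number of days is part of the input and shifts may span midnight, MSD is NP-hard to approximate within $cn$, where $n$ is the number of timeslots per day and $c>0$ is a constant. This holds for one fixed table of shift types, in which every shift lasts between 7 and 9 hours. In the second part of the paper we give, for every fixed table, an $O(n)$-approximation for the noncyclic variant. The lower bound covers that variant too, so its order is optimal there. Both results assume that a unit of deviation costs at least as much as a shift. For the single-day case we obtain a weaker bound: NP-hardness within every fixed power of $\ln n$.

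## 1 Introduction

In the minimum shift design problem (MSD), a planner chooses a set of shifts and decides, day by day, how many people work each of them.

The planning period has $h$ days, each divided into $n$ equal *timeslots*. We number the slots consecutively, and slot $[\tau,\tau+1)$ requires $b_\tau\ge0$ workers. A *shift* is a starting time of day together with a positive length of at most one day. The available shifts are given by a table of *shift types*, each with a range of starting times and a range of lengths. Table 1 shows the types used in our lower bound.

| Shift type | Possible start times | Possible length |
|---|---|---|
| 1 | $g$:00 – $g$:15 | 7h30 |
| 2 | $g$:00 – $g$:05 | 8h30 |
| 3 | $g$:00 – $g$:05 | 8h40 |
| 4 | $g$:10 – $g$:15 | 8h20 |
| 5 | $g$:10 – $g$:15 | 8h25 – 8h35 |

Table 1: Five shift types, repeated for each hour $g=0,\dots,23$.

A *duty* is one person working one shift on one day, and a solution is a multiset of duties. In the *cyclic* variant a duty may wrap around from the last day to the first; in the *noncyclic* variant it may not. If $p_\tau$ duties cover slot $\tau$, the excess and shortage are
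$$ex=\sum_\tau\max(0,p_\tau-b_\tau),\qquad sh=\sum_\tau\max(0,b_\tau-p_\tau).$$
The objective combines these with the number of shifts in use. A shift is counted once, however many duties use it.

[Di Gaspero *et al.*, 2003] relate MSD to a flow problem called UDIF. Its input is an acyclic network in which the *proper* edges, those touching neither source nor sink, have infinite capacity. One seeks a maximum flow that uses the fewest proper edges. They show that UDIF is equivalent to noncyclic single-day MSD on instances with a zero deviation solution. Their Theorem 2.1 states that UDIF, and hence MSD, is NP-hard to approximate within $c\ln n$ for some constant $c<1$.

We raise the bound for MSD from logarithmic to linear. The reduction uses two features of MSD that the single-day case lacks: shifts are reused over polynomially many days, and they may span midnight. In another respect our instances are more restricted, since the shift types are fixed and only the number of slots and the requirements vary. Section 2 states the hardness results, and Section 3 gives the matching algorithm.

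### Related work

**Flow-related work:** UDIF contains the directed Steiner tree problem on acyclic graphs with unit costs. It therefore inherits hardness $\log^{2-\epsilon}n$ unless NP has quasi-polynomial Las Vegas algorithms [Halperin and Krauthgamer, 2003]. It also inherits hardness $2^{\log^{1-\epsilon}n}$ under the Satisfiability Hypothesis, by [Belgi and Nutov, 2026] and the concurrent work discussed there. For capacitated fixed-cost flow, [Even *et al.*, 2002] prove the latter factor unless NP has quasi-polynomial algorithms. All these factors are $n^{o(1)}$.

**Work on shift scheduling:** If the number of shifts is ignored, the noncyclic problem is a min-cost flow problem [Veinott and Wagner, 1962]. The heuristics of [Di Gaspero *et al.*, 2003] exploit this, as does our algorithm. We know of no earlier polynomial hardness factor for MSD.

**Work on monotone satisfiability:** Our intermediate problem is a small-width form of the minimum label path problem [Hassin *et al.*, 2007], itself a case of minimum monotone satisfying assignment. We borrow several ideas from that area. Gap amplification by self-composition appears in [Alekhnovich *et al.*, 2001]. [Umans, 1999] used dispersers to obtain a polynomial gap, without the PCP theorem, for circuits promised to compute a monotone function. [Marx, 2013] created gaps by a conjunction over hash functions. We need a verifier that is syntactically monotone and narrow enough to fit into one day's timeslots. We build it from the expanders and extractors of [Guruswami *et al.*, 2009].

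## 2 Theoretical results

We scale the objective so that a shift has weight 1.

**Input:** $n$, $h$, the requirements $b_\tau$, a table of shift types, and weights $\alpha,\beta\ge1$.

**Output:** A solution minimizing $\alpha\cdot ex+\beta\cdot sh+(\text{number of shifts used})$.

The hardness proof lets a schedule run a simple kind of program. A *program* of *width* $W$ over a set $V$ of variables has Boolean registers $x_0,\dots,x_{W-1}$ and takes a set $Z\subseteq V$ as input. It is a sequence of instructions of three kinds:

- $\mathrm{clear}(i)$ sets $x_i:=0$;
- $\mathrm{pass}(i,j)$ sets $x_j:=x_j\vee x_i$;
- $\mathrm{pass}(i,j,v)$, for $v\in V$, sets $x_j:=x_j\vee(x_i\wedge[v\in Z])$.

Initially $x_0=1$ and all other registers are 0. The program *accepts* $Z$ if $x_0=1$ at the end. We write $\mathrm{opt}(P)$ for the least size of a set accepted by $P$, and $[N]$ for $\{1,\dots,N\}$.

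**Claim 1** *Let $P$ be a program over $[N]^2$, of width less than $N$, that accepts $[N]^2$. In time polynomial in $N$ and the length of $P$, one can construct an MSD instance with the types of Table 1 and $n=576N$ such that, in both the cyclic and the noncyclic variant:*

1. *some zero deviation solution uses at most $24(10N+\mathrm{opt}(P))$ shifts;*
2. *every solution with $ex+sh<n^2$ uses at least $\mathrm{opt}(P)$ shifts.*

This is proved in Appendix A. The length of the program affects only the number of days, while its width must be less than $N$. The next claim supplies programs that are narrow enough.

The NP-complete problem Exact Cover [Karp, 1972] asks, for $M\in\{0,1\}^{\mu\times\nu}$, whether $Mw=\mathbf 1$ has a solution $w\in\{0,1\}^\nu$.

**Claim 2** *Given an Exact Cover instance, one can compute in polynomial time a polynomially bounded integer $N$ and a program $P$ over $[N]^2$, of width less than $N$, that accepts $[N]^2$. If the instance is solvable then $\mathrm{opt}(P)\le N$. Otherwise $\mathrm{opt}(P)>N^2/2$.*

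The proof, in Appendix B, does not use the PCP theorem. Our main result follows.

**Theorem 2.1** *Consider MSD, cyclic or noncyclic, with the types of Table 1 and with $n$ and $h$ part of the input. Even on instances that have a zero deviation solution, it is NP-hard to distinguish between the following cases:*

- *some zero deviation solution uses at most $n$ shifts;*
- *every solution uses more than $10^{-6}n^2$ shifts or has $ex+sh\ge n^2$.*

*Hence, for all weights $\alpha,\beta\ge1$, approximating MSD within $10^{-6}n$ is NP-hard.*

**Proof.** Apply Claim 2 and then Claim 1. A solvable instance gives a zero deviation solution with at most $264N\le n$ shifts. For an unsolvable one, a solution with $ex+sh<n^2$ uses more than $N^2/2=n^2/663552$ shifts. □

The same factor holds for the objective analyzed by Di Gaspero et al., which minimizes deviation first and the number of shifts second.

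Theorem 2.1 does not cover the case $h=1$. For that case we record a smaller improvement, which follows by combining known reductions.

**Theorem 2.2** *For every constant $C$, it is NP-hard to approximate UDIF on $n$ vertices, and hence single-day MSD with the shift types part of the input, within $(\ln n)^C$.*

Its proof is in Appendix C.

## 3 An approximation algorithm

There may be $\Theta(n^2)$ available shifts, so the trivial guarantee is quadratic. For a fixed table it can be lowered to linear.

**Theorem 3.1** *Suppose that all bounds in the table of shift types are multiples of $1/G$ of a day, where $G$ divides $n$. Then noncyclic MSD with weights $\alpha,\beta\ge1$ has a polynomial-time $(3Gn+1)$-approximation.*

Table 1 has $G=288$, so its noncyclic approximation threshold is $\Theta(n)$ unless $P=NP$.

**Proof.** If all requirements are zero, return the empty solution. Otherwise the optimal cost $OPT$ is at least 1.

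Let $K$ be the set of residues modulo $n$ of the times $0<\tau<hn$ with $b_\tau\ne b_{\tau-1}$. Put $\lambda=n/G$. Let $\Pi$ be the set of integers congruent modulo $\lambda$ to an element of $K\cup\{0\}$.

The algorithm minimizes $\alpha\cdot ex+\beta\cdot sh$ using only duties with both ends in $\Pi$. This is a linear program with constraints $Ax-e+e'=b$ and $x,e,e'\ge0$. The columns of $A$ have consecutive ones, so the system is totally unimodular and an integral optimum can be found in polynomial time. The result uses at most $G(|K|+1)n$ shifts.

*The restriction to $\Pi$ costs no deviation.* Take an optimal solution and a uniformly random $\theta\in[0,1)$. For consecutive points $a<a'$ of $\Pi$ and $a\le\tau<a'$, define $\rho(\tau)=a$ if $\tau\le a+\theta(a'-a)$, and $\rho(\tau)=a'$ otherwise.

The map $\rho$ is nondecreasing, fixes all multiples of $\lambda$, and satisfies $\rho(\tau+\lambda)=\rho(\tau)+\lambda$. It therefore preserves every bound on a start, an end or a length that is a multiple of $\lambda$. So we may replace each duty $[\tau,\tau')$ by $[\rho(\tau),\rho(\tau'))$.

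The new duty covers $[a,a')$ exactly when the old one contains $a+\theta(a'-a)$. Thus the new staffing throughout $[a,a')$ equals the old staffing in a uniformly random slot of that interval. As $b$ is constant on $[a,a')$, the expected weighted deviation is unchanged. The weighted deviation found by the algorithm is therefore at most $OPT$.

*We have $|K|\le 2\,OPT$.* For each residue in $K$, pick a time $\tau$ with that residue and $b_\tau\ne b_{\tau-1}$. In the optimal solution, either a duty starts or ends at $\tau$, or one of the slots $\tau-1,\tau$ deviates. Charge the residue to that duty's shift or to that slot. Each shift and each deviating slot is charged at most twice and contributes at least 1 to the cost.

The total cost is at most $OPT+Gn(2\,OPT+1)\le(3Gn+1)\,OPT$. □

## 4 Conclusions

Over a long planning period, shift design is hard to approximate within a linear factor, even with fixed shift types of ordinary length. For fixed tables in the noncyclic variant, this order is exact.

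The result is asymptotic: the number of days in our instances is a polynomial in $n$ of very large degree. We have not proved polynomial hardness for a single day or a single week. Nor does our upper bound cover the cyclic variant, or tables that vary arbitrarily with $n$.

## A The relation between MSD and programs

We prove Claim 1. The program is first turned into a problem about walks. Walks are then encoded as schedules by the classical reduction from reachability to bipartite matching (see [Chandra *et al.*, 1984]).

**Proof.** Let $W<N$ be the width of $P$ and put $L=2N$. Five minutes are $L$ slots, so an hour is $12L$ slots and $n=288L=576N$.

**Positions and arcs.** Call $(u,v)$ an *arc* if there is a shift of type 2, 3, 4 or 5 that starts $u$ slots after a full hour, where $0\le u\le3L$, and lasts 8h30 plus $v-u$ slots. By Table 1, the arcs are:

- $(u,u)$ and $(u,u+2L)$, for $0\le u\le L$;
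- $(u,u-2L)$, and $(u,v)$ with $|v-u|\le L$, for $2L\le u\le3L$.

A shift of type 2–5 determines its arc, and each arc belongs to 24 shifts.

We use the following positions:

- a *home* $i$ and a *port* $\bar\imath=2L+i$ for each register $0\le i<W$;
- a *hub* $o=2L+W$;
- a position $c_y=2L+N+y$ for each $y\in[N]$.

These are distinct, and there are at most $3N$ of them. Let $H$ be the set of homes. The other used positions lie in $[2L,3L]$, and we call them *work positions*. The arcs between used positions are exactly the loops at homes, the arcs $(i,\bar\imath)$ and $(\bar\imath,i)$, and all ordered pairs of work positions, including loops.

**From programs to walks.** We define sets of positions $X_0,\dots,X_T$, writing $H+u$ for $H\cup\{u\}$. Begin with $\{0\},H$. For each instruction in turn, append the sets below, and finish with $\{0\}$.

| Instruction | Sets appended |
|---|---|
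| $\mathrm{clear}(i)$ | $H\setminus\{i\},\ H$ |
| $\mathrm{pass}(i,j)$ | $H+\bar\imath,\ H+o,\ H+\bar\jmath,\ H$ |
| $\mathrm{pass}(i,j,(y,y'))$ | $H+\bar\imath,\ H+o,\ H+c_y,\ H+c_{y'},\ H+o,\ H+\bar\jmath,\ H$ |

A *walk* is a sequence $u_0,\dots,u_T$ with $u_g\in X_g$ in which all consecutive pairs are arcs.

Consider a partial walk that enters the segment of an instruction at home $k$. It can cross a $\mathrm{clear}(i)$ segment exactly when $k\ne i$, and it then stays at $k$. In a pass segment, a walk that avoids the hub ends at $k$, and staying at $k$ is always possible. A walk can reach the hub only if $k=i$. It then visits all the listed work positions in order, because $o$, $c_y$ and $c_{y'}$ have no arcs to or from homes, and it ends at $j$.

Let $F_0$ consist of the loops at homes and the arcs, in both directions, between $i$ and $\bar\imath$, between $\bar\imath$ and $o$, and between $o$ and $c_y$. Then $|F_0|=5W+2N\le7N$. Every arc of a walk is in $F_0$ or has the form $(c_y,c_{y'})$. For $Z\subseteq[N]^2$ put
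$$F_Z=F_0\cup\{(c_y,c_{y'}):(y,y')\in Z\}.$$
By induction on the instructions, the homes reachable through $F_Z$ at the end of a segment are exactly the registers that hold 1 at that point on input $Z$. Hence:

$(*)$ $P$ accepts $Z$ if and only if some walk uses only arcs of $F_Z$.

**The requirements.** Measure time from the midnight that follows one empty day. Put
$$\mathrm{arr}(g,u)=12Lg+u,\qquad \mathrm{dep}(g,u)=\mathrm{arr}(g,u)+90L,$$
where $90L$ slots are 7h30. The *arrivals* are the times $\mathrm{arr}(g,u)$ with $0\le g<T$ and $u\in X_g$. The *departures* are the times $\mathrm{dep}(g,u)$ with $0<g\le T$ and $u\in X_g$. All these times are distinct. Define
$$b_\tau=|\{\text{arrivals}\le\tau\}|-|\{\text{departures}\le\tau\}|.$$
Continue to the end of the day of the last departure and add one more day. Together with the initial empty day, this forms a *block*. The instance consists of $n^2$ consecutive copies of the block.

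A duty of type 1 that starts at $\mathrm{arr}(g,u)$ ends at $\mathrm{dep}(g,u)$. Any other duty that starts there ends at $\mathrm{dep}(g+1,v)$, where $(u,v)$ is the arc of its shift.

**Part 1.** Take an accepted set $Z$ of size $\mathrm{opt}(P)$ and a walk given by $(*)$. For each $g<T$, schedule a duty from $\mathrm{arr}(g,u_g)$ to $\mathrm{dep}(g+1,u_{g+1})$. For each $0<g<T$ and $u\in X_g\setminus\{u_g\}$, schedule a duty of type 1 at $\mathrm{arr}(g,u)$.

Since $X_0$ and $X_T$ are singletons, each arrival and each departure is used exactly once. So the staffing equals $b$. This also shows that $b$ is nonnegative and vanishes after the last departure.

Repeat these duties in every block. They use at most $7N+|Z|$ arcs and at most $3N$ starting positions of type 1. Thus they use at most $24(10N+|Z|)$ shifts.

**Part 2.** A solution with $ex+sh<n^2$ has no deviation in some block. At each time $\tau$ in the interior of that block, the number of duties starting minus the number ending is $b_\tau-b_{\tau-1}$.

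All starts and arrivals fall in minutes 0–15 of an hour, while all ends and departures fall in minutes 30–50. So exactly one duty starts at each arrival, exactly one ends at each departure, and none ends at any other interior time. A duty that starts at an arrival ends in the interior of the block, and hence at a departure.

We construct a walk, starting with $u_0=0$. Suppose $u_g\in X_g$ has been defined and $g<T$, and consider the duty starting at $\mathrm{arr}(g,u_g)$. It is not of type 1. For $g=0$, this is because $\mathrm{dep}(0,0)$ is not a departure. For $g>0$, the only duty ending at $\mathrm{dep}(g,u_g)$ is the one from the previous step. The duty therefore ends at a departure $\mathrm{dep}(g+1,v)$, where $(u_g,v)$ is an arc. Since $0\le v\le4L$ is less than an hour, this forces $v\in X_{g+1}$. Set $u_{g+1}=v$.

By $(*)$, the resulting walk uses at least $\mathrm{opt}(P)$ distinct arcs $(c_y,c_{y'})$. They belong to distinct shifts of the solution. □

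## B A hardness result for narrow programs

We prove Claim 2, using two results of [Guruswami *et al.*, 2009]. The first is their Theorem 3.3.

**Theorem B.1** *Let $\mathcal E$ be an irreducible polynomial of degree $\nu$ over $\mathbb F_q$, and let $s,r$ be positive integers. For a polynomial $f$ of degree less than $\nu$ and $y\in\mathbb F_q$, put*
$$\gamma_y(f)=\big((f^{s^j}\bmod\mathcal E)(y)\big)_{j=0}^{r-1},\qquad\Gamma(f,y)=(y,\gamma_y(f))\in\mathbb F_q^{r+1}.$$
*Every set $S$ of at most $s^r$ such polynomials satisfies*
$$|\Gamma(S\times\mathbb F_q)|\ge\big(q-(\nu-1)(s-1)r\big)|S|.$$

The second is their extractor (Theorem 1.5), with error $1/4$ and half of the entropy extracted.

**Theorem B.2** *For $\ell\ge k\ge2$ with $k$ even, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\ell\times[D]\to\{0,1\}^{k/2}$, with $D=\ell^{O(1)}$, having the following property. If $|S|\ge2^k$, the image of a uniform element of $S\times[D]$ is within statistical distance $1/4$ of uniform. In particular, $|\mathrm{Ext}(S\times[D])|\ge\frac34\,2^{k/2}$.*

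### B.1 Operations on programs

We use three constructions, each taking polynomial time. Note that a program started with all registers 0 keeps them 0.

**Paths.** Take an acyclic graph on $W$ vertices with a source and a distinct sink, in which some edges are labelled by a variable. A program of width $W$ can test whether some source–sink path has all its labels in $Z$. Use one register per vertex, with $x_0$ for the source. Execute one pass instruction per edge, in topological order of the tails. Then clear $x_0$ and pass the sink's register to it.

**Conjunction.** Programs of width at most $W$ have a conjunction of width $W$. Run them in succession, clearing all registers except $x_0$ in between.

**Substitution.** Let $P$ have width $W$, and let $Q_v$ be a program of width at most $W'$ for each variable $v$ of $P$. Some program of width $W+W'$ accepts $Z$ exactly when $P$ accepts $\{v:Q_v\text{ accepts }Z\}$. To obtain it, add $W'$ registers and replace each $\mathrm{pass}(i,j,v)$ as follows. Clear the new registers, pass $x_i$ to the first of them, run $Q_v$ on them, and pass the first of them to $x_j$.

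Substitution only adds widths, although it can multiply gaps. This is how the width will become small compared with the gap.

### B.2 Creating a gap

Let $M\in\{0,1\}^{\mu\times\nu}$ be the Exact Cover instance. Fix $r=20$. Let $s$ be the least power of two that is at least $\max(\mu,r\nu,s_0)$, where $s_0>2^r$ is a sufficiently large absolute constant. Put $q=s^3$ and $V=\mathbb F_q^{r+1}$.

**Lemma B.3** *One can construct in polynomial time a program $P_1$ over $V$, of width at most $s^{1300}$, that accepts $V$. If the instance is solvable then $\mathrm{opt}(P_1)\le s^4$. Otherwise $\mathrm{opt}(P_1)>s^{20}$.*

The intended input lists all hash values of all prefixes of a solution. A test guesses a solution bit by bit and checks $r$ hash values of each prefix. A small input contains many hash values of only a few vectors, and a suitable test prevents the guess from ever leaving those vectors.

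**Proof.** An irreducible $\mathcal E$ of degree $\nu$ over $\mathbb F_q$ can be found deterministically in polynomial time, since the characteristic is 2 [Shoup, 1990]. Identify $u\in\{0,1\}^\nu$ with the polynomial $\sum_iu_iX^{i-1}$. Since $s$ is a power of two, each map $\gamma_y$ is additive. Since $r\nu\le s$, the expansion factor in Theorem B.1 is at least $q-s^2$.

Choose a prime $p$ with $s^{r-1}<p<2s^{r-1}$. For $t\in\mathbb F_p$ define
$$\varphi_t(u)=\sum_{j=1}^{\mu}\big((Mu)_j-1\big)\,t^{j-1}\in\mathbb F_p .$$
For $w\in\{0,1\}^\nu$, let $w^{(i)}$ be $w$ with all coordinates after the $i$th set to 0.

A *test* is a tuple $(y_1,\dots,y_r,t)\in\mathbb F_q^r\times\mathbb F_p$. A set $Z$ *passes* it if $Z=V$, or if some $w\in\{0,1\}^\nu$ satisfies
$$\varphi_t(w)=0\quad\text{and}\quad\Gamma(w^{(i)},y_j)\in Z\ \text{ for all }0\le i\le\nu,\ 1\le j\le r.\tag{1}$$
The program $P_1$ will accept exactly the sets that pass all tests.

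*Construction.* Fix a test and put
$$\sigma(u)=(\gamma_{y_1}(u),\dots,\gamma_{y_r}(u),\varphi_t(u))\in(\mathbb F_q^r)^r\times\mathbb F_p.$$
Changing $u_i$ from 0 to 1 adds to $\sigma(u)$ an element $\Delta_i$ that does not depend on $u$.

For each $0\le i\le\nu$ and each element $\xi=(\xi_1,\dots,\xi_r,z)$ of this group, create a path $(i,\xi)$ of $r$ edges labelled $(y_1,\xi_1),\dots,(y_r,\xi_r)$. Join the end of path $(i-1,\xi)$ by unlabelled edges to the beginnings of $(i,\xi)$ and $(i,\xi+\Delta_i)$. The source is the beginning of $(0,\sigma(0))$. Join the ends of all paths $(\nu,\xi)$ with $z=0$ to a sink. Finally, add a separate source–sink path labelled by all of $V$.

Apart from this last path, a source–sink path chooses a vector $w$ with $\varphi_t(w)=0$ and reads exactly the labels in (1). So $Z$ passes the test if and only if some source–sink path has all its labels in $Z$. The graph has at most $(\nu+1)(r+1)q^{r^2}p+|V|\le s^{1300}$ vertices. Let $P_1$ be the conjunction of the path programs for all $q^rp$ tests.

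*Solvable instances.* If $Mw=\mathbf1$, the set $\{\Gamma(w^{(i)},y):0\le i\le\nu,\ y\in\mathbb F_q\}$ passes every test. Its size is at most $(\nu+1)q\le s^4$.

*Unsolvable instances.* Let $|Z|\le s^r$, so that $Z\ne V$. Call $u\in\{0,1\}^\nu$ *heavy* if $\Gamma(u,y)\in Z$ for at least $2s^2$ values of $y$. For any set $S$ of at most $s^r$ heavy vectors,
$$(q-s^2)|S|\le|\Gamma(S\times\mathbb F_q)|\le|Z|+(q-2s^2)|S|,$$
and so $|S|\le s^{r-2}$. In particular, there is no set of $s^{r-2}+1$ heavy vectors.

Let $B$ be the set of vectors that are not heavy and either are zero or differ from a heavy vector in one coordinate. Then $|B|\le1+\nu s^{r-2}\le s^{r-1}$.

Choose $y_1,\dots,y_r$ independently and uniformly. For a fixed $u\in B$, the probability that all $\Gamma(u,y_j)$ lie in $Z$ is less than $(2/s)^r$. Since $s^{r-1}(2/s)^r=2^r/s<1$, we can fix $y_1,\dots,y_r$ so that this happens for no $u\in B$.

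For each heavy $u$, the vector $Mu-\mathbf1$ is nonzero and has entries between $-1$ and $\nu-1$, so it is nonzero modulo $p$. Thus $\varphi_t(u)=0$ for fewer than $\mu$ values of $t$. Since $\mu s^{r-2}<p$, we can fix $t$ so that $\varphi_t(u)\ne0$ for all heavy $u$.

Suppose that $w$ satisfies (1) for this test. By the choice of $t$, the vector $w=w^{(\nu)}$ is not heavy. Let $i$ be least such that $w^{(i)}$ is not heavy. Either $i=0$ and $w^{(i)}=0$, or $w^{(i)}$ differs from the heavy vector $w^{(i-1)}$ in one coordinate. So $w^{(i)}\in B$, and (1) contradicts the choice of $y_1,\dots,y_r$. Hence $P_1$ rejects $Z$. □

### B.3 Proof of Claim 2

**Proof.** We define programs $P_d$ over $V^d$ by substitution. For $Z\subseteq V\times V^{d-1}$, write $Z_v=\{v':(v,v')\in Z\}$. The program $P_d$ accepts $Z$ when $P_1$ accepts $\{v:P_{d-1}\text{ accepts }Z_v\}$.

An accepted set has at least $\mathrm{opt}(P_1)$ fibres $Z_v$ of size at least $\mathrm{opt}(P_{d-1})$. Conversely, a product of accepted sets is accepted. So $\mathrm{opt}(P_d)=\mathrm{opt}(P_1)^d$, and $P_d$ accepts $V^d$. Its width is at most $d\,s^{1300}$.

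Take $d=300$ and $N=s^{1500}$. Then $\mathrm{opt}(P_d)\le s^{1200}$ for a solvable instance, and $\mathrm{opt}(P_d)>s^{6000}=N^4$ otherwise.

Identify $V^d$ with $\{0,1\}^\ell$, where $\ell=63d\log_2s$. Apply Theorem B.2 with $k=4\log_2N$, and identify the range of $\mathrm{Ext}$ with $[N]^2$. We have $D=(\log s)^{O(1)}\le s$ when $s_0$ is large enough.

For each variable $v$ of $P_d$, substitute the program that tests whether $\mathrm{Ext}(v,j)\in Z$ for all $j\in[D]$. This is a conjunction of single-edge path programs, so it has width 2. The resulting program $P$ is over $[N]^2$, accepts $[N]^2$, and has width at most $300s^{1300}+2<N$. It accepts $Z$ exactly when $Z\supseteq\mathrm{Ext}(S\times[D])$ for some set $S$ accepted by $P_d$.

For a solvable instance, this gives $\mathrm{opt}(P)\le s^{1200}D\le N$. For an unsolvable one, every such $S$ has more than $2^k$ elements, so $\mathrm{opt}(P)\ge\frac34N^2>N^2/2$. There are only a constant number of rounds of substitution, so the construction takes polynomial time. □

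## C A hardness result for UDIF

We prove Theorem 2.2. We combine the Label Cover reduction for capacitated flows [Even *et al.*, 2002; Chakrabarty *et al.*, 2010] with the classical replacement of a capacity by a demand vertex (see [Malek-Zavarei and Frisch, 1972]).

A Label Cover instance is a bipartite multigraph $(U,U',E)$ with an alphabet $\Sigma$ and a relation $R_e\subseteq\Sigma^2$ for each edge. Its value is the largest fraction of edges satisfied by a labelling of the vertices. The following is Corollary 1.4 of [Dinur and Steurer, 2014].

**Theorem C.1** *For every constant $C'$, given a Label Cover instance of size $Q$ with $|\Sigma|\le Q$, it is NP-hard to distinguish value 1 from value at most $(\log Q)^{-C'}$.*

**Proof of Theorem 2.2.** We may assume that no vertex is isolated and no $R_e$ is empty. Let $d(v)$ denote degree, and put $\Lambda=2|\Sigma|^2$. Supplies and demands below stand for capacities of edges from the source and to the sink.

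- Each $u\in U$ has supply $d(u)$. For each $a\in\Sigma$, it has a private path of $\Lambda d(u)$ edges to a new vertex $(u,a)$.
- Each $v\in U'$ has demand $d(v)$. For each $a'\in\Sigma$, it has a private path of $\Lambda d(v)$ edges from a new vertex $(v,a')$.
- For each $e=(u,v)$ and $(a,a')\in R_e$, create a vertex $z$ with demand 1 and edges from $(u,a)$ and $(v,a')$ to $z$. Add one unit of supply at $(v,a')$.

The network is acyclic, has polynomial size, and has equal total supply and demand.

In a flow meeting all demands, let $f_z\in[0,1]$ be the flow from $(u,a)$ to $z$. Then $(v,a')$ sends $1-f_z$ to $z$ and the remaining $f_z$ towards $v$. Such flows therefore correspond to the choices of values $f_z$ that sum to $d(v)$ over the edges at each $v\in U\cup U'$. One exists: set $f_z=1$ for one $z$ per edge and $f_z=0$ otherwise. So these flows are exactly the maximum flows.

A labelling of value 1 gives a maximum flow that uses one path per vertex. It uses at most $2\Lambda|E|+2|\Sigma|^2|E|=3\Lambda|E|$ proper edges.

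Conversely, suppose a maximum flow uses at most $3\kappa\Lambda|E|$ proper edges. Let $\Sigma_v$ be the set of labels of $v$ whose paths carry flow. Then $\sum_vd(v)|\Sigma_v|\le3\kappa|E|$, so the vertices with $|\Sigma_v|>6\kappa$ have total degree at most $|E|/2$.

Since $\sum_zf_z=|E|$, the edges avoiding those vertices account for at least $|E|/2$ of this sum. Each accounts for at most $36\kappa^2$. Hence at least $|E|/(72\kappa^2)$ of them have a satisfying pair in $\Sigma_u\times\Sigma_v$. Choosing each label uniformly from $\Sigma_v$ shows that the value is at least $1/(2592\kappa^4)$.

Taking $\kappa=(\ln n)^C$ and $C'=4C+1$ in Theorem C.1 proves the result for UDIF. It carries over to single-day MSD by the equivalence in Claim 1 of [Di Gaspero *et al.*, 2003]. □
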